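\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\hQ}{\widehat Q}
\DeclareMathOperator{\Expl}{Expl}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title{Gap-Increasing Self-Play for Convergent and\\ Noise-Tolerant Learning in Zero-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In self-play, two players evaluate their current pair of policies and both improve against that evaluation. With greedy improvement this procedure can cycle, even in turn-based games. Known convergent variants slow one player down, slow the critic down, or fall back on value iteration. We show that none of these is needed. Our tool is the accumulation identity behind gap-increasing policy evaluation, which we extend to changing policies of two opposing players. It implies that in every finite discounted turn-based zero-sum game, independent natural policy gradient converges when both players use the same small constant step size and the true values of their current policies. The last iterate is an $O(1/K)$-equilibrium, with constants that do not depend on the number of states. With Monte Carlo evaluation the rate is $\widetilde O(1/\sqrt K)$. Both results hold for simultaneous moves if the players share a table over joint actions. Three-state examples show that softness and a bound on the step size are necessary.
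\end{abstract}

\section{INTRODUCTION}
Self-play is the most direct way to apply reinforcement learning (RL) to a two-player zero-sum game. The current policies play each other, and both are improved using the results. With exact evaluation and greedy improvement, this is the algorithm of Pollatschek and Avi-Itzhak (1969). Unlike single-agent policy iteration, it can cycle (van der Wal, 1978), even if the players move in turns (Condon, 1993). A line search was long believed to repair it (Filar and Tolwinski, 1991), but that claim has been refuted (Badger et al., 2025).

Policy gradient methods meet the same obstacle. Daskalakis et al.\ (2020) proved convergence when one player learns much more slowly than the other, and asked whether the separation of time scales can be removed. Later symmetric algorithms move the separation into the critic: the players respond to a slowly updated value estimate, rather than to the value of the policies they are playing (Wei et al., 2021; Zhang et al., 2022; Cen et al., 2023). To our knowledge, it has remained open whether ordinary natural policy gradient (NPG) self-play converges in turn-based games with cycles.

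We prove that it does. The idea comes from a single-agent algorithm, the gap-increasing policy evaluation method GRAPE (Kozuno et al., 2019). Its analysis reads the learned table as a weighted sum of past evaluations, so that errors matter only through their sum. We show that such a sum nearly solves a regularized Shapley equation, although each summand evaluates a different pair of policies. Because this is an identity rather than an improvement inequality, it is indifferent to which player maximizes.

The identity gives last-iterate rates for exact evaluation (Theorem~\ref{thm:exact}) and for inexact evaluation (Theorem~\ref{thm:error}) in all finite discounted zero-sum Markov games. In turn-based games, the algorithm analyzed is exactly independent NPG (Corollary~\ref{cor:npg}). We also show that greedy self-play cycles however small its learning rate is (Theorem~\ref{thm:greedy}), and that NPG self-play cycles if its step size is large (Theorem~\ref{thm:large}).

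\section{PRELIMINARIES}
A game has a finite state space $\set X$. At state $x$, the maximizer chooses $a$ from a finite set $\set A(x)$ and the minimizer chooses $b$ from a finite set $\set B(x)$. Let $\set Z$ be the set of triples $(x,a,b)$. The minimizer pays $r(x,a,b)$, and play moves to $y$ with probability $P(y|x,a,b)$. These probabilities may sum to less than one, in which case the remainder is the probability that the game ends. The game is \emph{turn-based} if at every state one of the players has only one action.

A policy pair $\pi=(\mu,\nu)$ is always stationary. For functions $V$ on $\set X$ and $Q$ on $\set Z$, put
\[
(PV)(x,a,b):=\sum_y P(y|x,a,b)V(y),\qquad
(\pi Q)(x):=\sum_{a,b}\mu(a|x)\nu(b|x)Q(x,a,b).
\]
We write $\|\cdot\|$ for the maximum absolute entry. We assume that for some $H\ge1$,
\begin{equation}\label{eq:horizon}
\sum_{t\ge0}(\pi P)^t\mathbf 1\le H\mathbf 1\quad\text{for every }\pi .
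\end{equation}
Then $T^\pi Q:=r+P\pi Q$ has a unique fixed point $Q^\pi$. Let $V^\pi:=\pi Q^\pi$, and let $V_{max}>0$ bound $\|Q^\pi\|$ for all $\pi$.

A discounted game is the case in which $P$ is $\gamma$ times a transition kernel. There $H=1/(1-\gamma)$ and $V_{max}=H\|r\|$. A game that lasts at most $H$ moves and pays only a final score in $[-1,1]$ has $V_{max}=1$.

We measure a pair by its \emph{exploitability}
\[
\Expl(\mu,\nu):=\max_{x}\Big[\max_{\mu'}V^{\mu',\nu}(x)-\min_{\nu'}V^{\mu,\nu'}(x)\Big].
\]
It vanishes exactly when $(\mu,\nu)$ is a Nash equilibrium from every state.

\section{CYCLES THAT LEARNING RATES DO NOT REMOVE}
The obvious remedy for cycling is a learning rate $\beta_k$:
\begin{equation}\label{eq:greedy}
V_{k+1}:=(1-\beta_k)V_k+\beta_kV^{\pi_k},\qquad \pi_k\text{ greedy for }r+PV_k .
\end{equation}
For one player, this iteration converges under the usual conditions on $\beta_k$, even with Monte Carlo noise (Tsitsiklis, 2002). For two players it fails without any noise. All proofs are in the appendices.

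\begin{theorem}\label{thm:greedy}
There is a discounted turn-based game with three non-terminal states and the following property. Let $\beta_k$ be a constant in $(0,1)$, or let $\beta_k=1/(k+k_0)$ with $k_0>1$. Then, for some $V_0$, iteration \eqref{eq:greedy} never meets a tie, its policies have period three, and $\Expl(\pi_k)\ge1$ for every $k$.
\end{theorem}

In this example a smaller learning rate shrinks the action gaps, but the greedy policy still changes at every iteration. We therefore turn to an update in which the gaps accumulate and the policy depends smoothly on them.

\section{GAP-INCREASING SELF-PLAY}
GRAPE adds the term $\alpha(\Psi-\pi\Psi)$ to each new evaluation to form its next table $\Psi$. A function of the state alone does not affect action gaps. Up to such a function and a rescaling, the table therefore follows
\begin{equation}\label{eq:update}
\Psi_0:=0,\qquad \Psi_{k+1}:=\Psi_k+\eta_k\hQ_k,
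\end{equation}
where $\hQ_k$ is the $k$-th evaluation and $\eta_k>0$. Constant $\eta_k$ corresponds to $\alpha=1$, and geometrically growing $\eta_k$ to $\alpha<1$. Let $A_K:=\sum_{k<K}\eta_k$.

We use this table for both players. Fix initial policies $\mu_0,\nu_0$ of full support, and define
\begin{equation}\label{eq:F}
F(\Psi)(x):=\max_{p}\min_{q}\Big[p^\top\Psi(x,\cdot,\cdot)\,q-\KL\big(p\,\|\,\mu_0(\cdot|x)\big)+\KL\big(q\,\|\,\nu_0(\cdot|x)\big)\Big],
\end{equation}
where $p$ and $q$ range over distributions on $\set A(x)$ and $\set B(x)$. The saddle point is unique at each state and defines a pair $\pi_\Psi$. \emph{Gap-increasing self-play} is iteration \eqref{eq:update} with $\pi_k:=\pi_{\Psi_k}$, where $\hQ_k$ is $Q^{\pi_k}$ or an estimate of it. The evaluation uses the original rewards, without regularization.

In a turn-based game no matrix game has to be solved. At the states where each player moves, \eqref{eq:update} and \eqref{eq:F} reduce to
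\begin{equation}\label{eq:npg}
\mu_{k+1}(a|x)\propto\mu_k(a|x)\,e^{\eta_k\hQ_k(x,a)},\qquad
\nu_{k+1}(b|x)\propto\nu_k(b|x)\,e^{-\eta_k\hQ_k(x,b)} .
\end{equation}
Thus each player runs single-agent softmax NPG (Kakade, 2001; Agarwal et al., 2021) and treats the opponent as part of the environment.

\subsection{THEORETICAL ANALYSIS}
Put
\[
\ell_1:=\max_{x,a}\log\frac1{\mu_0(a|x)},\qquad
\ell_2:=\max_{x,b}\log\frac1{\nu_0(b|x)},\qquad L:=\ell_1+\ell_2+2 .
\]
For uniform initial policies, $L$ is logarithmic in the number of actions. The analysis follows a single quantity,
\[
R_k:=\Psi_k-A_kr-PF(\Psi_k).
\]
If $R_k=0$, then $\Psi_k/A_k$ solves the Shapley equation regularized at temperature $1/A_k$. The first lemma says that it suffices to keep $R_k$ small compared with $A_k$.

\begin{lemma}\label{lem:residual}
For $k\ge1$,
\[
\Expl(\pi_k)\le\frac{H\,(L+2\|R_k\|)}{A_k},\qquad
\|A_kQ^{\pi_k}-\Psi_k\|\le H(L+\|R_k\|)+\|R_k\| .
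\]
\end{lemma}

The second lemma is the accumulation identity. Under exact evaluation, it says that $R_k$ is conserved to first order.

\begin{lemma}\label{lem:identity}
For any functions $\hQ_k$,
\[
R_K=E_K-P\sum_{k<K}D_k ,
\]
where
\[
E_K:=\sum_{k<K}\eta_k\big(\hQ_k-T^{\pi_k}\hQ_k\big),\qquad
D_k:=F(\Psi_{k+1})-F(\Psi_k)-\eta_k\pi_k\hQ_k .
\]
Moreover, $\|D_k\|\le\eta_k^2\|\hQ_k\|^2/2$.
\end{lemma}

\subsubsection{Convergence}
With exact evaluation, $E_K=0$. The bound on $D_k$ in Lemma~\ref{lem:identity} would still leave an error proportional to a constant step size. However, by Lemma~\ref{lem:residual} the increment $Q^{\pi_k}$ becomes nearly parallel to $\Psi_k$, and $F$ has little curvature in that direction. The second-order terms turn out to be summable.

\begin{theorem}\label{thm:exact}
Let $\hQ_k=Q^{\pi_k}$ for all $k$.
\begin{enumerate}
\item[(i)] If $\eta_k=\eta\le1/(5HV_{max})$, then for every $K\ge1$,
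\[
\Expl(\pi_K)\le\frac{3HL}{\eta K}.
\]
\item[(ii)] Fix $K\ge2$. If $\eta_0=1/V_{max}$ and $\eta_k=A_k/(4H\sqrt{LK})$ for $k\ge1$, then
\[
\Expl(\pi_K)\le3HLV_{max}\exp\Big(-\frac{\sqrt{K/L}}{16H}\Big).
\]
\end{enumerate}
\end{theorem}

Part (ii) reaches accuracy $\varepsilon$ after $O(H^2L\log^2(HLV_{max}/\varepsilon))$ evaluations. Part (i) and \eqref{eq:npg} answer the question of the introduction.

\begin{corollary}\label{cor:npg}
Consider a discounted turn-based game with $\|r\|\le1$. Let both players run NPG with exact values and step size $(1-\gamma)^2/5$, from any policies of full support. Then
\[
\Expl(\pi_K)\le\frac{15L}{(1-\gamma)^3K}\qquad\text{for every }K\ge1 .
\]
\end{corollary}

The bound contains no mixing time, distribution mismatch coefficient or number of states, and the equilibrium need not be unique.

\begin{remark}
The corollary also covers simultaneous moves when $r$ and $P$ are each a sum of a term in $(x,a)$ and a term in $(x,b)$ (Raghavan et al., 1985). Then every $Q^\pi$ and every $\Psi_k$ has this form, so \eqref{eq:F} again separates into two independent softmax updates.
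\end{remark}

Single-agent NPG converges for every constant step size (Agarwal et al., 2021). In games an upper bound is necessary.

\begin{theorem}\label{thm:large}
There is a discounted turn-based game with three non-terminal states such that, for every sufficiently large constant $\eta$, iteration \eqref{eq:npg} with exact values has an orbit of period three. Its policies have full support and exploitability at least $1/8$.
\end{theorem}

\subsubsection{Error Propagation Analysis}
As in GRAPE, evaluation errors enter through a weighted sum, inside which they may cancel.

\begin{theorem}\label{thm:error}
For any step sizes, any functions $\hQ_k$ and any $K\ge1$,
\[
\Expl(\pi_K)\le\frac{H}{A_K}\Big(L+2\|E_K\|+\sum_{k<K}\eta_k^2\|\hQ_k\|^2\Big).
\]
\end{theorem}

In particular, no individual evaluation has to be accurate.

\begin{corollary}\label{cor:mc}
Suppose that $\|\hQ_k\|\le G$ and that the conditional mean of $\hQ_k$ given the past is $Q^{\pi_k}$.
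\begin{enumerate}
\item[(i)] If $\eta_k=\sqrt{L/K}/G$ for $k<K$, then with probability at least $1-\delta$,
\[
\Expl(\pi_K)\le\frac{HG}{\sqrt K}\Big(2\sqrt L+6\sqrt{\log(2|\set Z|/\delta)}\Big).
\]
\item[(ii)] If the step sizes are deterministic, $\eta_k\to0$ and $\sum_k\eta_k=\infty$, then $\Expl(\pi_K)\to0$ almost surely.
\end{enumerate}
\end{corollary}

One playout from each triple provides such an estimate. In a game with only a final score, use that score. In a discounted game, stop with probability $1-\gamma$ after each move and use $H$ times the last reward. A single playout from a uniformly random triple also suffices, after multiplying its result, and hence $G$, by $|\set Z|$.

\begin{remark}
Bootstrapped critics are covered too. In a discounted game with $V_{max}=H\|r\|$, fix $\lambda\in[0,1]$ and $U_{-1}=0$. Let $\hQ_k$ solve
\[
\hQ_k=r+P\big((1-\lambda)U_{k-1}+\lambda U_k\big),\qquad U_k=\pi_k\hQ_k .
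\]
By induction, $\|\hQ_k\|\le V_{max}$. For constant $\eta$, the sum $E_K$ telescopes to $-\eta(1-\lambda)PU_{K-1}$. Theorem~\ref{thm:error} gives
\[
\Expl(\pi_K)\le H\Big(\frac{L}{\eta K}+\frac{2V_{max}}K+\eta V_{max}^2\Big)
\]
for every $\lambda$.
\end{remark}

\section{RELATED RESEARCH}
Convergent forms of policy iteration for games use more than the values of the pairs played. Hoffman and Karp (1966) compute a best response in each iteration. Bertsekas (2021) safeguards the evaluation with one-step backups, Winnicki and Srikant (2023) add lookahead, and Badger et al.\ (2025) apply value iteration when the residual does not decrease enough. If the model is available, value iteration (Shapley, 1953) needs fewer iterations than Theorem~\ref{thm:exact}. Our contribution concerns the convergence of self-play itself.

Among policy gradient methods, Daskalakis et al.\ (2020) use unequal step sizes and Zhao et al.\ (2022) use nested loops. Wei et al.\ (2021), Zhang et al.\ (2022) and Cen et al.\ (2023) use slow critics. These works allow independent learners with general simultaneous moves, which ours does not. For turn-based games, Corollary~\ref{cor:npg} removes the unequal step sizes, the inner loop and the slow critic. The closest single-agent work on iteration \eqref{eq:greedy} is by Tsitsiklis (2002), Oliviers and Vinnicombe (2026) and Chen (2026). The cycle found by Chen is caused by nonuniform update frequencies, whereas the updates in Theorem~\ref{thm:greedy} are synchronous.

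Error averaging by gap-increasing updates is due to Azar et al.\ (2012), and was developed further by Kozuno et al.\ (2019, 2022) and Vieillard et al.\ (2020). Acting on summed evaluations goes back to Even-Dar et al.\ (2009). For one player, the two-sided control of $\sum_kD_k$ reflects the known fact that exponential weights cannot have negative regret (Gofer and Mansour, 2016). M\"uller and Cayci (2024) showed that the single-agent NPG flow traces the path of regularized optima. Lemma~\ref{lem:identity} is a discrete, two-player counterpart, in which the path consists of logit equilibria (McKelvey and Palfrey, 1995). Our examples realize as games a cyclic type of complementarity problem studied by Morris (2002).

\section{CONCLUSION}
We showed that accumulated evaluations nearly solve a regularized Shapley equation. It follows that NPG self-play converges in turn-based games on a single time scale, and that a shared table gives the same guarantee with simultaneous moves.

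Two limitations remain. We do not treat independent learners in general simultaneous-move games, where plain NPG already fails in matching pennies. We also require that all states be updated at the same rate in expectation, so on-policy sampling from a fixed initial state is not covered.

\subsubsection*{References}
{\small
\begin{list}{}{\leftmargin1em\itemindent-1em\itemsep0pt}
\item A. Agarwal, S. Kakade, J. Lee and G. Mahajan (2021). On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{JMLR} 22.
\item M. G. Azar, V. G\'omez and H. Kappen (2012). Dynamic policy programming. \emph{JMLR} 13.
\item K. Badger, J. Huang and M. Petrik (2025). Convergence of fast policy iteration in Markov games and robust MDPs. arXiv preprint.
\item D. Bertsekas (2021). Distributed asynchronous policy iteration for sequential zero-sum games and minimax control. arXiv preprint.
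\item S. Cen, Y. Chi, S. Du and L. Xiao (2023). Faster last-iterate convergence of policy optimization in zero-sum Markov games. \emph{ICLR}.
\item Y. Chen (2026). Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration: a certified counterexample. arXiv:2606.15978.
\item A. Condon (1993). On algorithms for simple stochastic games. In \emph{Advances in Computational Complexity Theory}.
\item C. Daskalakis, D. Foster and N. Golowich (2020). Independent policy gradient methods for competitive reinforcement learning. \emph{NeurIPS}.
\item E. Even-Dar, S. Kakade and Y. Mansour (2009). Online Markov decision processes. \emph{Math.\ Oper.\ Res.} 34.
\item J. Filar and B. Tolwinski (1991). On the algorithm of Pollatschek and Avi-Itzhak. In \emph{Stochastic Games and Related Topics}.
\item E. Gofer and Y. Mansour (2016). Lower bounds on individual sequence regret. \emph{Machine Learning} 103.
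\item A. Hoffman and R. Karp (1966). On nonterminating stochastic games. \emph{Management Science} 12.
\item S. Kakade (2001). A natural policy gradient. \emph{NIPS}.
\item T. Kozuno, D. Han and K. Doya (2019). Gap-increasing policy evaluation for efficient and noise-tolerant reinforcement learning. arXiv:1906.07586.
\item T. Kozuno et al.\ (2022). KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211.
\item R. McKelvey and T. Palfrey (1995). Quantal response equilibria for normal form games. \emph{Games Econ.\ Behav.} 10.
\item W. Morris (2002). Randomized pivot algorithms for P-matrix linear complementarity problems. \emph{Math.\ Program.} 92.
\item J. M\"uller and S. Cayci (2024). Essentially sharp estimates on the entropy regularization error in discrete discounted Markov decision processes. arXiv preprint.
\item O. Oliviers and G. Vinnicombe (2026). Convergence of Monte Carlo optimistic policy iteration: beyond uniform state-action updates. arXiv:2606.10580.
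\item M. Pollatschek and B. Avi-Itzhak (1969). Algorithms for stochastic games with geometrical interpretation. \emph{Management Science} 15.
\item T. Raghavan, S. Tijs and O. Vrieze (1985). On stochastic games with additive reward and transition structure. \emph{J.\ Optim.\ Theory Appl.} 47.
\item L. Shapley (1953). Stochastic games. \emph{PNAS} 39.
\item J. Tsitsiklis (2002). On the convergence of optimistic policy iteration. \emph{JMLR} 3.
\item J. van der Wal (1978). Discounted Markov games: generalized policy iteration method. \emph{J.\ Optim.\ Theory Appl.} 25.
\item N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos and M. Geist (2020). Leverage the average: an analysis of KL regularization in reinforcement learning. \emph{NeurIPS}.
\item C.-Y. Wei, C.-W. Lee, M. Zhang and H. Luo (2021). Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. \emph{COLT}.
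\item A. Winnicki and R. Srikant (2023). A new policy iteration algorithm for reinforcement learning in zero-sum Markov games. arXiv preprint.
\item R. Zhang, Q. Liu, H. Wang, C. Xiong, N. Li and Y. Bai (2022). Policy optimization for Markov games: unified framework and faster convergence. \emph{NeurIPS}.
\item Y. Zhao, Y. Tian, J. Lee and S. Du (2022). Provably efficient policy optimization for two-player zero-sum Markov games. \emph{AISTATS}.
\end{list}}

\appendix

\section{The Regularized Matrix Game}
Fix a state, and write $p_0,q_0$ for the initial policies there. For a matrix $M$, let $f(M)$ be the value in \eqref{eq:F}, and let $(p,q)$ be its saddle point. The saddle point is interior and is characterized by
\begin{equation}\label{eq:qre}
p\propto p_0\exp(Mq),\qquad q\propto q_0\exp(-M^\top p).
\end{equation}
Clearly $f(0)=0$. Since $0\le\KL(\cdot\|p_0)\le\ell_1$ and $0\le\KL(\cdot\|q_0)\le\ell_2$, the saddle inequalities give
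\begin{equation}\label{eq:saddle}
p'^\top Mq\le f(M)+\ell_1,\qquad p^\top Mq'\ge f(M)-\ell_2
\end{equation}
for all distributions $p',q'$. Define a seminorm on matrices by
\[
|\Delta|_M^2:=\Var_{a\sim p}\big[(\Delta q)(a)\big]+\Var_{b\sim q}\big[(\Delta^\top p)(b)\big].
\]

\begin{lemma}\label{lem:matrix}
The function $f$ is smooth, and the following hold for all $M$ and $\Delta$.
\begin{enumerate}
\item[(a)] At $t=0$, we have $\frac{d}{dt}f(M+t\Delta)=p^\top\Delta q$ and $\big|\frac{d^2}{dt^2}f(M+t\Delta)\big|\le|\Delta|_M^2$.
\item[(b)] $|\Delta|_M\le\|\Delta\|$.
\item[(c)] $|M|_M\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Linearize the logarithm of \eqref{eq:qre} in the direction $\Delta$. For vectors $\dot p,\dot q$ whose entries sum to zero, and scalars $c,c'$, this gives
\[
\dot p/p=\Delta q+M\dot q+c\mathbf 1,\qquad
\dot q/q=-\Delta^\top p-M^\top\dot p+c'\mathbf 1 .
\]
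Take inner products with $\dot p$ and $\dot q$, and add. The terms in $M$ cancel, leaving
\[
n^2:=\sum_a\frac{\dot p(a)^2}{p(a)}+\sum_b\frac{\dot q(b)^2}{q(b)}=\dot p^\top\Delta q-p^\top\Delta\dot q .
\]
For $\Delta=0$ this forces $\dot p=0$ and $\dot q=0$. The linearized system is therefore nonsingular, and $(p,q)$ is smooth in $M$ by the implicit function theorem.

Since $\dot p$ and $\dot q$ sum to zero, the Cauchy--Schwarz inequality gives
\[
|\dot p^\top\Delta q|+|p^\top\Delta\dot q|\le n\,|\Delta|_M ,
\]
and so $n\le|\Delta|_M$. By stationarity of the saddle point, the first derivative of $f$ is $p^\top\Delta q$. The second is $\dot p^\top\Delta q+p^\top\Delta\dot q$, whose absolute value is at most $|\Delta|_M^2$.

(b) In $L^2(p\otimes q)$, the centered functions of $a$ and the centered functions of $b$ form orthogonal subspaces. The two variances are the squared norms of the projections of $\Delta$ on them. Their sum is at most $\mathbb E[\Delta^2]\le\|\Delta\|^2$.

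(c) By \eqref{eq:qre}, $Mq$ differs by a constant from $Z:=\log(p/p_0)$. We have $Z\le\ell_1$ and $\Pr_p(Z<-t)\le e^{-t}$ for $t\ge0$. Hence $\mathbb E_p[Z^2]\le\ell_1^2+2$. The same argument applies to $q$, so $|M|_M^2\le\ell_1^2+\ell_2^2+4\le L^2$.
\end{proof}

\section{Proofs of the Convergence Results}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
Drop the index $k$, and write $W:=F(\Psi)$ and $\pi=(\mu,\nu)$. By definition, $Ar+PW=\Psi-R$. For every pair $\pi'$, therefore,
\[
AV^{\pi'}-W=(I-\pi'P)^{-1}\big[\pi'(\Psi-R)-W\big].
\]
The inverse is a nonnegative matrix with row sums at most $H$, by \eqref{eq:horizon}. Applying \eqref{eq:saddle} at each state gives, for all $\mu'$ and $\nu'$,
\[
AV^{\mu',\nu}\le W+H(\ell_1+\|R\|),\qquad
AV^{\mu,\nu'}\ge W-H(\ell_2+\|R\|).
\]
Subtracting proves the first claim. Taking $\mu'=\mu$ and $\nu'=\nu$ gives $\|AV^\pi-W\|\le H(L+\|R\|)$. The second claim follows from $AQ^\pi-\Psi=P(AV^\pi-W)-R$.
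\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
We have $R_0=0$ and
\[
R_{k+1}-R_k=\eta_k\hQ_k-\eta_kr-P\big(\eta_k\pi_k\hQ_k+D_k\big)
=\eta_k\big(\hQ_k-T^{\pi_k}\hQ_k\big)-PD_k .
\]
Summing proves the identity. Now fix $x$, and let $M_t$ be the matrix of $\Psi_k+t\eta_k\hQ_k$ at $x$. Taylor's theorem and Lemma~\ref{lem:matrix}(a) give
\begin{equation}\label{eq:taylor}
|D_k(x)|\le\frac{\eta_k^2}{2}\max_{t\in[0,1]}\big|\hQ_k(x,\cdot,\cdot)\big|_{M_t}^2 .
\end{equation}
Lemma~\ref{lem:matrix}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose that $k\ge1$ and $\|R_k\|\le L$. Lemma~\ref{lem:residual} gives $\|A_kQ^{\pi_k}-\Psi_k\|\le3HL$. With $M_t$ as in \eqref{eq:taylor}, the matrices at any fixed state satisfy
\[
(A_k+t\eta_k)\,Q^{\pi_k}=M_t+\big(A_kQ^{\pi_k}-\Psi_k\big).
\]
Apply the seminorm $|\cdot|_{M_t}$. Using Lemma~\ref{lem:matrix}(c) for the first term and Lemma~\ref{lem:matrix}(b) for the second, we obtain
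\[
|Q^{\pi_k}|_{M_t}\le\frac{L+3HL}{A_k}\le\frac{4HL}{A_k}.
\]
Together with \eqref{eq:taylor} and Lemma~\ref{lem:identity}, this shows that $\|R_k\|\le L$ implies
\[
\|D_k\|\le\tfrac12\,\eta_k^2\min\{V_{max},\,4HL/A_k\}^2 .
\]
This also holds for $k=0$, where the minimum is read as $V_{max}$. Assume now that
\begin{equation}\label{eq:budget}
\sum_{k<K}\eta_k^2\min\{V_{max},\,4HL/A_k\}^2\le2L .
\end{equation}
Since $E_k=0$, Lemma~\ref{lem:identity} and induction give $\|R_k\|\le L$ for all $k\le K$. Lemma~\ref{lem:residual} then gives $\Expl(\pi_K)\le3HL/A_K$. It remains to check \eqref{eq:budget} and compute $A_K$.

(i) Let $v:=\eta V_{max}\le1/(5H)$. The sum in \eqref{eq:budget} is at most
\[
v^2+\int_0^\infty\min\{v,\,4HL/t\}^2\,dt=v^2+8vHL\le\frac1{25}+\frac{8L}5\le2L ,
\]
and $A_K=\eta K$.

(ii) Let $\rho:=1/(4H\sqrt{LK})<1$. The sum in \eqref{eq:budget} is at most $1+16H^2L^2\rho^2K=1+L\le2L$. Finally,
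\[
V_{max}A_K=(1+\rho)^{K-1}\ge e^{\rho K/4},
\]
because $\log(1+\rho)\ge\rho/2$ and $K-1\ge K/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Lemma~\ref{lem:identity} gives $\|R_K\|\le\|E_K\|+\frac12\sum_{k<K}\eta_k^2\|\hQ_k\|^2$. Substitute this in Lemma~\ref{lem:residual}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mc}]
The pair $\pi_k$ is determined by the past, and $T^{\pi_k}$ is affine. Hence $\hQ_k-T^{\pi_k}\hQ_k$ has conditional mean zero. Each of its entries lies in a fixed interval of length $4G$.

(i) Here $G^2\sum_{k<K}\eta_k^2=L$. By the Azuma--Hoeffding inequality and a union bound,
\[
\Pr(\|E_K\|\ge t)\le2|\set Z|\,e^{-t^2/(8L)} .
\]
Take $t=\sqrt{8L\log(2|\set Z|/\delta)}$, and apply Theorem~\ref{thm:error} with $A_K=\sqrt{LK}/G$.

(ii) For $k\ge1$ we have $\eta_k/A_{k+1}^2\le1/A_k-1/A_{k+1}$. As the step sizes are bounded, $\sum_k\eta_k^2/A_{k+1}^2<\infty$. The martingale convergence theorem and Kronecker's lemma give $E_K/A_K\to0$ almost surely. Also $A_K^{-1}\sum_{k<K}\eta_k^2\to0$, since $\eta_k\to0$ and $A_K\to\infty$. Apply Theorem~\ref{thm:error}.
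\end{proof}

\section{Proofs of Theorems~\ref{thm:greedy} and~\ref{thm:large}}

\subsection{The Game}
The states are $1,2,3$, with indices taken modulo three. The maximizer moves at states $1$ and $3$, and the minimizer at state $2$. Put $(s_1,s_2,s_3):=(1,-1,1)$. The mover has actions $0$ and $1$, with $r(i,0)=0$ and $r(i,1)=-s_i$. Thus action $1$ costs the mover one unit.

For $\kappa\in\{3,4\}$, let $c:=1/(1+\kappa^3)$ and $u:=c/(1+\kappa+\kappa^2)$. Actions $0$ and $1$ have transition matrices $I-X$ and $I-Y$, where
\begin{align*}
X&:=\begin{pmatrix}\kappa c+u&0&-\kappa c\\0&\kappa^2c+(\kappa+1)u&-\kappa^2c\\0&0&c\end{pmatrix},\\
Y&:=\begin{pmatrix}\kappa c+u&0&0\\-\kappa^2c-\kappa u&\kappa^2c+(\kappa+1)u&0\\0&-\kappa^3c-\kappa(\kappa+1)u&1\end{pmatrix}.
\end{align*}
Both $I-X$ and $I-Y$ are nonnegative, with row sums at most $1-u$. After adding an absorbing state without reward, this is a discounted game with $\gamma=1-u$. The rows of $X$ and $Y$ satisfy
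\begin{equation}\label{eq:rows}
Y_i=X_i+\kappa s_is_{i-1}X_{i-1}.
\end{equation}

For $V\in\mathbb R^3$, the mover's preference for action $1$ at state $i$ is, by \eqref{eq:rows},
\begin{equation}\label{eq:pref}
y(V)_i:=s_i\big[(r+PV)(i,1)-(r+PV)(i,0)\big]=-1-\kappa s_{i-1}(XV)_{i-1}.
\end{equation}
Since $X$ is invertible, $V\mapsto y(V)$ is an affine bijection.

Identify a policy pair with the vector $p\in[0,1]^3$ of its probabilities of action $1$, and put $g(p):=y(V^p)$. The Bellman equation gives $(XV^p)_i=V^p(i)-Q^p(i,0)=s_ip_ig_i$. Hence
\begin{equation}\label{eq:g}
g_i=-1-\kappa\,p_{i-1}\,g_{i-1}.
\end{equation}
This linear system has determinant $1+\kappa^3p_1p_2p_3>0$. So $g$ is continuous and commutes with cyclic shifts of the coordinates.

If $g_i<0$, switching to action $0$ at state $i$ gains the mover $p_i|g_i|$ per visit to $i$. Starting from $i$, we conclude that
\begin{equation}\label{eq:lower}
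\Expl(p)\ge p_i|g_i| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:greedy}}
Take $\kappa=3$. Let $e_i$ be the pair that plays action $1$ only at state $i$. By \eqref{eq:g}, the entries of $g(e_i)$ at $(i,i+1,i+2)$ are $(-1,2,-1)$. By \eqref{eq:lower}, $\Expl(e_i)\ge1$.

Put
\[
z_k:=\frac{y(V_k)}{\prod_{j<k}(1-\beta_j)},\qquad
w_k:=\frac{\beta_k}{\prod_{j\le k}(1-\beta_j)} .
\]
Then $z_{k+1}=z_k+w_kg(\pi_k)$, and the signs of $z_k$ determine $\pi_k$. For constant $\beta_k$, the sequence $w_k$ grows geometrically. For $\beta_k=1/(k+k_0)$, it is constant. In both cases it is positive, nondecreasing and convex.

Define $a_0=a_1=a_2:=w_0/2$ and $a_{k+3}:=a_k-w_k-w_{k+1}+2w_{k+2}$. Then $a_{k+3}\ge a_k$ and
\[
w_{k+3}-a_{k+3}=(w_k-a_k)+(w_{k+1}-2w_{k+2}+w_{k+3})\ge w_k-a_k .
\]
Thus $0<a_k<w_k$ for all $k$.

We claim that, for a suitable $V_0$, the entries of $z_k$ at $(k+1,k+2,k+3)$ are
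\[
\big(a_k,\ \ a_{k+1}-2w_k,\ \ a_{k+2}+w_k-2w_{k+1}\big),
\]
with strict signs $(+,-,-)$. For $k=0$ these numbers have the stated signs, and \eqref{eq:pref} provides $V_0$. If the claim holds at $k$, then $\pi_k=e_{k+1}$, so the update adds $w_k(-1,2,-1)$. The three entries become
\[
\big(a_k-w_k,\ \ a_{k+1},\ \ a_{k+2}-2w_{k+1}\big).
\]
The first is negative and equals $a_{k+3}+w_{k+1}-2w_{k+2}$. The second is positive. The third was negative and has decreased. This is the claim at $k+1$. Hence $\pi_k=e_{k+1}$ for all $k$.\qed

\subsection{Proof of Theorem~\ref{thm:large}}
Take $\kappa=4$, and let $\sigma(t):=1/(1+e^{-t})$. In the logits $\theta_i:=\sigma^{-1}(p_i)$, iteration \eqref{eq:npg} is $\theta\mapsto\theta+\eta g(p)$. This map commutes with cyclic shifts. It therefore suffices to find a point whose image is $(\theta_3,\theta_1,\theta_2)$, that is, a solution of
\begin{equation}\label{eq:orbit}
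\theta_1=\theta_3-\eta g_1,\qquad\theta_2=\theta_3+\eta g_3,\qquad g_1+g_2+g_3=0 .
\end{equation}

By \eqref{eq:g}, $g(1,0,t)=(4t-1,\,3-16t,\,-1)$, and these entries sum to $1-12t$. By continuity, there is $\xi\in(0,1/2)$ such that the box
\[
[1-\xi,1]\times[0,\xi]\times[1/24,1/8]
\]
has the following properties. On the whole box, $g_1\le-1/4$ and $g_3\le-1/4$. The sum $g_1+g_2+g_3$ is positive on the face $p_3=1/24$ and negative on the face $p_3=1/8$.

On this box define
\[
h_1:=p_1-\sigma\big(\sigma^{-1}(p_3)-\eta g_1\big),\quad
h_2:=p_2-\sigma\big(\sigma^{-1}(p_3)+\eta g_3\big),\quad
h_3:=-(g_1+g_2+g_3).
\]
For all sufficiently large $\eta$, the two values of $\sigma$ lie in $(1-\xi,1)$ and $(0,\xi)$, respectively, throughout the box. Each $h_i$ is then negative on the lower face of coordinate $i$ and positive on the upper face. By the Poincar\'e--Miranda theorem, continuous functions with these signs have a common zero.

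The zero lies in $(0,1)^3$ and satisfies \eqref{eq:orbit}. Its orbit consists of its three cyclic shifts, which are distinct because $p_1>p_2$. By \eqref{eq:lower}, each has exploitability at least $(1-\xi)/4\ge1/8$.\qed

\end{document}
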